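# A short proof of the sample complexity bounds for online transitivity testing

Claude

*Autonomous unpublished manuscript*

**Abstract** Haddenhorst, Bengs and Hüllermeier (2021) showed that testing weak stochastic transitivity of $m$ arms, with winning probabilities more than $h$ away from $1/2$ and error probability $\gamma$, takes order $m^2h^{-2}\ln(1/\gamma)$ duels in the worst case, up to a logarithmic factor. We give a short, self-contained proof, including the instance-wise bounds and the guarantee for passive sampling. The lower bound comes from the inequalities of Markov and Cauchy–Schwarz. The error analysis reduces to two union bounds on one random tournament. For unequal error probabilities, two of the published statements need correction: we prove corrected versions and give counterexamples to the printed ones. One counterexample is a simple test that also removes the logarithmic factor.

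**Keywords** Dueling bandits · Stochastic transitivity · Sequential testing · Sample complexity

## 1 Introduction

In a dueling bandits problem, a learner repeatedly selects two arms and sees which of them wins a random duel. Many learners assume *weak stochastic transitivity* (WST). In the absence of ties, this means that the arms can be ranked so that each is favored against all arms below it. Haddenhorst et al. (2021), henceforth HBH, asked how to test this assumption online, in two scenarios:

- In the *passive* scenario, another algorithm selects the duels and the test only watches.
- In the *active* scenario, the test selects the duels itself.

Their main result is that a test assembled from one sign test per pair is valid in both scenarios, and optimal up to a logarithmic factor in the second. It has three parts: a lower bound (their Theorem 6.1), an error guarantee (Theorems 7.2 and 8.4), and an upper bound (Theorem 8.5).

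We reprove all three parts. For the lower bound, we cap the number of duels of a single pair, after which the likelihood ratio is a fixed finite product (Sect. 5). For the error guarantee, we draw all outcomes in advance and observe that the decision depends neither on the sampling order nor on early stopping. The upper bound is then a gambler's ruin computation (Sect. 6). We also prove their impossibility theorem for stronger transitivities in a few lines (Sect. 4). Their further results on the limit $\gamma\to0$ and on iterated-logarithm rates for $h=0$ are not treated here.

When the two error probabilities are equal, we obtain the published bounds in full. When they differ, the published statements can fail, and we prove corrected ones. Counterexamples are in Sect. 7. Sections 2 and 3 cover earlier work and notation, and the appendices contain complete proofs, none of which uses a result of HBH.

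## 2 Related work

HBH derive their lower bound by a reduction from a testing problem for several coins, which needs an analysis of its own. Their multiple-testing correction comes from an extremal result on digraphs whose completions are all acyclic. We need neither step. The subject is also treated in the thesis of Haddenhorst (2022). Our comparison is with the proofs as described in the article, since its supplement and the proofs in the thesis were not available to us.

The standard short route to such lower bounds is Lemma 1 of Kaufmann et al. (2016). It gives better constants than our argument, but it rests on a change of measure at a stopping time and on Wald's identity, and two relative entropies must then be estimated. We replace all of this by one second moment. The ingredients are classical. Changing one arm and truncating by Markov's inequality appear in Mannor and Tsitsiklis (2004), and the Cauchy–Schwarz step is that of Hammersley (1950) and Chapman and Robbins (1951). Drawing outcomes in advance is also standard (Lattimore and Szepesvári 2020). For a fixed-sample likelihood-ratio test, Toyoda (2026) reduces the probability of wrongly asserting WST to three arms, as we do for the sequential test.

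The test in Sect. 7 follows the explore-then-verify pattern (Karnin 2016) and uses random walks with unequal barriers, as in Gu et al. (2025). For a fixed noise level common to all pairs, its order $m^2\ln(1/\gamma)$ already follows from the work of Kenyon and King (1994) on noisy evaluation of DNF formulas of bounded width.

## 3 Theoretical background

### 3.1 Dueling bandits

Throughout, there are $m\ge3$ arms. Arm $i$ beats arm $j$ with probability $q_{i,j}=1-q_{j,i}$. The *gap* of this pair is $h_{i,j}:=|q_{i,j}-1/2|$. For $h\in[0,1/2)$, let $\mathcal Q_m^h$ be the set of all $\mathbf Q=(q_{i,j})$ whose gaps exceed $h$ for all $i\ne j$.

For each pair $e=\{i,j\}$ with $i<j$, draw in advance $X_{e,1},X_{e,2},\ldots\sim\mathrm{Ber}(q_{i,j})$, all independent. The $n$-th duel of $e$ reveals $X_{e,n}$. A run of an algorithm is determined by this table and an independent random seed.

A *sampling strategy* selects the next pair from the past observations and the seed. The class $\Pi_\infty$ consists of the strategies that almost surely (a.s.) select every pair infinitely often.

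### 3.2 Stochastic transitivity

Each type of transitivity requires, for all distinct $i,j,k$ with $x:=q_{i,j}\ge1/2$ and $y:=q_{j,k}\ge1/2$, that $q_{i,k}$ be at least

- $1/2$ (weak, WST),
- $\min(x,y)$ (moderate, MST),
- $\max(x,y)$ (strong, SST),
- $\nu\max(x,y)+(1-\nu)/2$ (relaxed, $\nu$-RST, where $0<\nu<1$).

The *tournament of* $\mathbf Q\in\mathcal Q_m^0$ has an edge $i\to j$ when $q_{i,j}>1/2$. By definition, $\mathbf Q$ is WST if and only if this tournament has no directed triangle. A tournament without a directed triangle is a transitive relation, hence a linear order, hence acyclic.

### 3.3 Random walks

In repeated duels of a pair, the wins minus the losses of one arm form a random walk. Put
$$r(d):=\frac{1-2d}{1+2d},\qquad 0<d\le 1/2 .$$
This function is decreasing, and $r(d)\le e^{-4d}$. We use the gambler's ruin formulas (Feller 1968, Ch. XIV).

**Lemma 3.1** *Let $S_n$ start at $0$ and take independent steps $\pm1$ with probabilities $1/2\pm d$, where $0<d\le1/2$. For integers $a,b\ge1$, let $\tau$ be its first visit to $\{a,-b\}$. With $r=r(d)$,*
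$$\mathbb P(S_\tau=-b)=\frac{r^b(1-r^a)}{1-r^{a+b}}\le r^b,\qquad \mathbb E[\tau]=\frac{\mathbb E[S_\tau]}{2d}\le\frac a{2d}.$$

## 4 Online transitivity testing

Write $D$ for the decision of an algorithm and $T$ for its number of duels. Let XST be one of the four types of transitivity.

**Definition 4.1** An algorithm *solves* $\mathcal P^{m,h,\alpha,\beta}_{\rm XST}$ if it stops a.s. on every $\mathbf Q\in\mathcal Q_m^0$ and, for every $\mathbf Q\in\mathcal Q_m^h$,

- $\mathbb P_{\mathbf Q}(D={\rm XST})\ge1-\alpha$ if $\mathbf Q$ is XST,
- $\mathbb P_{\mathbf Q}(D=\neg{\rm XST})\ge1-\beta$ otherwise.

HBH motivate the focus on WST by their Theorem 4.2, according to which any solution for a stronger type has infinite worst-case expected cost. In fact there is no solution, because the probability of accepting within $n$ duels is continuous in $\mathbf Q$ (Appendix A).

**Theorem 4.2** *Let $h,\alpha,\beta\in(0,1/2)$, and let XST be MST, SST, or $\nu$-RST with $\nu>2h$. Then no algorithm solves $\mathcal P^{m,h,\alpha,\beta}_{\rm XST}$.*

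The condition $\nu>2h$ is missing in HBH but is necessary. If $\nu\le2h$, every entry above $1/2$ exceeds $(1+\nu)/2$, so $\nu$-RST and WST coincide on $\mathcal Q_m^h$.

## 5 Lower bounds for online testing of WST

Reversing a pair that is not adjacent in the ranking creates a triangle. A valid test must therefore sample each such pair often enough to notice its reversal. Appendix B turns this into the following bound.

**Theorem 5.1** *Let $0<h<h_0<1/2$ and $0<\alpha,\beta<\gamma_0<1/2$. Let $\mathbf Q\in\mathcal Q_m^h$ be WST, with the arms numbered in the order of its ranking. Every solution to $\mathcal P^{m,h,\alpha,\beta}_{\rm WST}$ satisfies*
$$\mathbb E_{\mathbf Q}[T]\ \ge\ c\,\ln(1/\beta)\sum_{j\ge i+2}h_{i,j}^{-2},\qquad c:=\tfrac14\left(\tfrac12-\gamma_0\right)^3\left(\tfrac14-h_0^2\right).\tag{1}$$
*Consequently,*
$$\sup_{\mathbf Q\in\mathcal Q_m^h}\mathbb E_{\mathbf Q}[T]\ \ge\ c\binom{m-1}2h^{-2}\ln(1/\beta).\tag{2}$$

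Theorem 6.1 of HBH has $\min\{\alpha,\beta\}$ in place of $\beta$. This is the same for $\beta\le\alpha$, and is false in general for $\alpha<\beta$ (Example 7.3). Their display also bounds each $h_{i,j}^{-2}$ below by $h^{-2}$. Since $h_{i,j}>h$, that step must be read as the worst-case statement (2).

## 6 Online testing of WST

### 6.1 Error guarantees

The test of HBH determines the direction of each pair separately.

**Definition 6.1** Let $C:\mathbb N\to[0,\infty]$. For a pair $e$, let $N_e$ be the first $n$ with
$$\Big|\frac1n\sum_{k\le n}X_{e,k}-\frac12\Big|>C(n).$$
The *verdict* on $e$ is the edge directed from the arm that leads after $N_e$ duels to the other arm. We call $C$ *$(h,\delta)$-correct* if $N_e$ is a.s. finite whenever the gap is positive, and the verdict is wrong with probability at most $\delta$ whenever the gap exceeds $h$.

**Algorithm 1** (Algorithm 2 of HBH, started without prior observations). Given a strategy $\pi$ and a function $C$, begin with the empty digraph $G$ on the arms and repeat:

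1. Duel the pair $e$ selected by $\pi$. If this is its $N_e$-th duel, add its verdict to $G$.
2. If every tournament containing $G$ is acyclic, return WST.
3. If $G$ contains a cycle, return $\neg$WST.

The *naive variant* (Algorithm 1 of HBH) performs steps 2 and 3 only once all verdicts are in.

The table determines a verdict for every pair, even those the algorithm never finishes. These verdicts form a tournament, and both variants simply report whether it is acyclic. To bound their errors, it suffices to name a set of verdicts whose correctness forces the right answer (Appendix C).

**Theorem 6.2** *Let $h\in[0,1/2)$ and $\alpha,\beta\in(0,1)$. Let $C$ be $(h,\delta)$-correct, where*
$$0<\delta\le\min\left\{\frac{\alpha}{\binom m2-\lfloor m/2\rfloor},\ \frac\beta3\right\}.\tag{3}$$
*For every $\pi\in\Pi_\infty$, Algorithm 1 and its naive variant solve $\mathcal P^{m,h,\alpha,\beta}_{\rm WST}$. With the same strategy, table and seed, Algorithm 1 stops no later than the naive variant run with any $\tilde C\ge\min\{C,1/2\}$.*

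The level $\min\{\alpha,\beta\}/\binom m2$ satisfies (3), which gives Theorem 7.2 of HBH. Their Theorems 8.4 and 8.5 use the level
$$\gamma'=\min\left\{\frac\alpha m,\ \frac{\beta}{\binom m2-\lfloor(m+1)/3\rfloor}\right\}.\tag{4}$$
Since $\lfloor m/2\rfloor\ge\lfloor(m+1)/3\rfloor$, this satisfies (3) if $\alpha=\beta$, and also if $\beta\le\alpha$ and $m\ge4$. In each of the two remaining regimes the printed guarantee can fail (Example 7.1). With $\alpha$ and $\beta$ interchanged, (4) always satisfies (3).

The three boundary families of HBH, capped at $1/2$, can only widen as the level decreases. The last assertion of Theorem 6.2 therefore gives the runtime comparison in their Theorem 8.4.

### 6.2 Instance-wise upper bounds

Following HBH, call $\{i,j\}$ *negligible* for $G$ if every other arm has, in $G$, edges to both $i$ and $j$ or edges from both. Their active strategy $\pi^*$ selects uniformly among the pairs that have no verdict in $G$ and are not negligible.

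**Theorem 6.3** *Let $h\in(0,1/2)$, let $\delta$ satisfy (3), and put*
$$a:=\left\lceil\frac{\ln((1-\delta)/\delta)}{\ln(1/r(h))}\right\rceil,\qquad C(n):=\frac{a-1}{2n}.$$
*Algorithm 1 with $\pi^*$ and $C$ solves $\mathcal P^{m,h,\alpha,\beta}_{\rm WST}$, and for every $\mathbf Q\in\mathcal Q_m^h$,*
$$\mathbb E_{\mathbf Q}[T]\le\sum_{i<j}\frac a{2h_{i,j}}\cdot\frac{1-r(h_{i,j})^a}{1+r(h_{i,j})^a}.\tag{5}$$
*The same holds for either variant with any strategy that selects only pairs without a verdict in $G$.*

Here each sign test stops at a lead of $a$, and (5) is formula (8) of HBH. They write the boundary as $a/(2n)$, with a formula that corresponds to stopping on reaching it.

For $\alpha=\beta=\gamma$ and $\delta=\gamma'$, we have $a\le1+\ln(m^2/\gamma)/(4h)$. Thus (5) is $\mathcal O(m^2h^{-2}\ln(m/\gamma))$. Together with (2), this is the main result of HBH: the test is optimal up to a factor $\mathcal O(\ln m)$.

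## 7 Unequal error probabilities

This section is not needed for the preceding theorems. It shows that the printed statements had to be changed.

**Example 7.1** (The level (4) can be too large.) Take any $\pi\in\Pi_\infty$ and $C\equiv0$. Each verdict is then the outcome of one duel, and $C$ is $(h,1/2-h)$-correct.

(a) Let $m=5$, $h=0.49$, $\alpha=0.05$ and $\beta=0.1$, so that $\gamma'=0.01$. Let $q_{i,j}=0.9901$ for $i<j$. The output is $\neg$WST if exactly one verdict is wrong and it concerns one of the six non-adjacent pairs. This has probability $6\cdot0.0099\cdot0.9901^9>0.054>\alpha$.

(b) Let $m=3$, $h=0.4$, $\alpha=0.3$ and $\beta=0.2$, so that $\gamma'=0.1$. Let $q_{1,2}=q_{2,3}=q_{3,1}=0.91$. The output is WST with probability $1-0.91^3-0.09^3=0.2457>\beta$.

For the lower bound, we need a test whose cost depends only mildly on $\alpha$. A *walk for $(i,j)$* records the wins minus the losses of $i$ in fresh duels against $j$.

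**Algorithm 2** Put $a:=\lceil\ln(1/\beta)/(4h)\rceil$ and $b:=\lceil\ln(m^2/\alpha)/(4h)\rceil$.

1. Rank the arms by merge sort. Decide each comparison by a walk stopped at $\pm b$.
2. For each pair in turn, with $i$ ranked above $j$, run a walk for $(i,j)$ until it reaches $a$ or $-b$. If it reaches $-b$, return $\neg$WST at once.
3. Return WST.

**Theorem 7.2** *For $h,\alpha,\beta\in(0,1/2)$, Algorithm 2 solves $\mathcal P^{m,h,\alpha,\beta}_{\rm WST}$, and for every $\mathbf Q\in\mathcal Q_m^h$,*
$$\mathbb E_{\mathbf Q}[T]\le\frac1{2h}\left[\binom m2a+\big(m\lceil\log_2m\rceil+2\big)\,b\right].\tag{6}$$

The proof is in Appendix D. For $\alpha=\beta=\gamma$, the bound is $\mathcal O(m^2h^{-2}\ln(1/\gamma))$, since $m\ln^2m=\mathcal O(m^2)$. It therefore matches (2) up to a constant.

**Example 7.3** (In (1) and (2), $\beta$ cannot be replaced by $\min\{\alpha,\beta\}$.) Suppose it could, with some constant $c(h_0,\gamma_0)>0$. Apply the resulting bound to Algorithm 2, divide by $\ln(1/\alpha)$, and let $\alpha\to0$ with $m,h,\beta$ fixed. Since $h$ and all gaps are at most $1/2$, (6) gives
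$$4c\binom{m-1}2\le\frac{m\lceil\log_2m\rceil+2}{8h^2}.$$
This is false for large $m$.

## 8 Conclusion

Adaptivity can be removed from both halves of the analysis of WST testing. In the lower bound, truncation leaves a likelihood ratio over a fixed number of observations. In the error guarantee, the decision is a function of one tournament that does not depend on the sampling strategy. For equal error probabilities $\gamma$, with $h>0$ and $\gamma$ bounded away from $1/2$, the optimal worst-case expected cost is $\Theta(m^2h^{-2}\ln(1/\gamma))$. We have not determined the optimal cost on individual instances, where (1) and (5) can still be far apart.

## Appendix A: Proofs for Sects. 3 and 4

*Proof of Lemma 3.1.* The case $d=1/2$ is immediate, so let $d<1/2$. Any $a+b$ consecutive upward steps force an exit, so $\mathbb E[\tau]<\infty$. The martingales $r^{S_n}$ and $S_n-2dn$ have bounded increments up to time $\tau$. Optional stopping gives $\mathbb E[r^{S_\tau}]=1$ and $\mathbb E[S_\tau]=2d\,\mathbb E[\tau]$. Since $S_\tau\in\{a,-b\}$, both formulas follow. ∎

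*Proof of Theorem 4.2.* For MST and SST put $\nu:=1$. Let $\mathbf Q^*$ have $q_{i,j}=1$ for all $i<j$, except that $q_{1,3}=(1+\nu)/2$. It is XST and lies in $\mathcal Q_m^h$. Lowering $q_{1,3}$ slightly keeps it in $\mathcal Q_m^h$ but violates XST at $(1,2,3)$.

Suppose a solution exists. The event $\{D={\rm XST},\,T\le n\}$ depends only on the seed and finitely many table entries, so its probability is a polynomial in $\mathbf Q$. This polynomial is at most $\beta$ at the perturbed relations, hence also at $\mathbf Q^*$. Letting $n\to\infty$ gives $\mathbb P_{\mathbf Q^*}(D={\rm XST})\le\beta<1-\alpha$, a contradiction. ∎

## Appendix B: Proof of the lower bound

*Proof of Theorem 5.1.* Fix $e=\{i,j\}$ with $j\ge i+2$. Obtain $\mathbf Q'$ from $\mathbf Q$ by replacing $p:=q_{i,j}$ with $p':=1/2-\min\{h_{i,j},h_0\}$. Then $\mathbf Q'\in\mathcal Q_m^h$ contains the triangle $i\to i+1\to j\to i$, and
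$$\chi:=\frac{(p-p')^2}{p'(1-p')}\le\frac{4h_{i,j}^2}{1/4-h_0^2}.$$

Let $T_e$ count the duels of $e$. We may assume $\mathbb E_{\mathbf Q}[T_e]<\infty$. Put
$$\varepsilon:=1/2-\gamma_0,\qquad n:=\lfloor\mathbb E_{\mathbf Q}[T_e]/\varepsilon\rfloor,\qquad A:=\{D={\rm WST},\ T_e\le n\}.$$
By Markov's inequality and the error guarantees,
$$\mathbb P_{\mathbf Q}(A)\ge1-\alpha-\varepsilon\ge\tfrac12,\qquad \mathbb P_{\mathbf Q'}(A)\le\beta\le\tfrac12-\varepsilon.$$

The event $A$ does not depend on the entries $X_{e,k}$ with $k>n$. The seed and the entries of all other pairs have the same law under $\mathbf Q$ and $\mathbf Q'$. Hence $\mathbb P_{\mathbf Q}(A)=\mathbb E_{\mathbf Q'}[L\mathbf 1_A]$, where $L$ is the likelihood ratio of $X_{e,1},\dots,X_{e,n}$ under $p$ against $p'$. We have $\mathbb E_{\mathbf Q'}[L]=1$ and, by independence,
$$\mathbb E_{\mathbf Q'}[L^2]=\Big(\frac{p^2}{p'}+\frac{(1-p)^2}{1-p'}\Big)^n=(1+\chi)^n\le e^{n\chi}.$$
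The Cauchy–Schwarz inequality now gives
$$\varepsilon^2\le\big(\mathbb E_{\mathbf Q'}[(L-1)\mathbf 1_A]\big)^2\le(e^{n\chi}-1)\,\beta.$$
Thus $n\chi\ge\ln(1+\varepsilon^2/\beta)\ge\varepsilon^2\ln(1/\beta)$, by concavity of the logarithm. Therefore
$$\mathbb E_{\mathbf Q}[T_e]\ge\varepsilon n\ge\varepsilon^3\chi^{-1}\ln(1/\beta)\ge c\,h_{i,j}^{-2}\ln(1/\beta).$$
Summing over the $\binom{m-1}2$ choices of $e$ gives (1). Letting all gaps decrease to $h$ gives (2). ∎

## Appendix C: Proofs of the error guarantee and the upper bound

*Proof of Theorem 6.2.* For $\mathbf Q\in\mathcal Q_m^0$, all $N_e$ are a.s. finite, so the verdicts form a tournament $\widehat G$. At all times $G\subseteq\widehat G$. Both variants stop at the latest when $G=\widehat G$, so they stop a.s. for $\pi\in\Pi_\infty$. By steps 2 and 3,
$$D={\rm WST}\iff\widehat G\text{ is acyclic}.$$

Now let $\mathbf Q\in\mathcal Q_m^h$. If $\mathbf Q$ is not WST, fix a directed triangle of its tournament. If these three verdicts are right, $\widehat G$ has a cycle. So the error probability is at most $3\delta\le\beta$.

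If $\mathbf Q$ is WST, number the arms by rank and set aside the $\lfloor m/2\rfloor$ pairs $\{1,2\},\{3,4\},\ldots$. If all other verdicts are right, $\widehat G$ is the true ranking with some disjoint pairs of neighbors swapped, which is again a linear order. So the error probability is at most $\big(\binom m2-\lfloor m/2\rfloor\big)\delta\le\alpha$.

Finally, replacing $C$ by $\tilde C$ cannot decrease any $N_e$. By the time the naive variant has all its verdicts, Algorithm 1 has therefore stopped. ∎

*Proof of Theorem 6.3.* We first check that $\pi^*$ always has a pair to select. While the algorithm is running, $G$ is acyclic, but some tournament containing $G$ has a directed triangle. One pair of this triangle thus has no verdict in $G$. That pair is not negligible, because in the triangle the third arm beats one of its members and loses to the other.

Only pairs without a verdict are selected, so $T\le\sum_eN_e$. Here $N_e$ is the first time one arm leads by $a$. For a pair with gap $d>0$, Lemma 3.1 with $b=a$ gives
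$$\mathbb P(\text{wrong verdict})=\frac{r(d)^a}{1+r(d)^a},\qquad \mathbb E[N_e]=\frac a{2d}\cdot\frac{1-r(d)^a}{1+r(d)^a}.$$
The second formula proves (5) and a.s. termination on $\mathcal Q_m^0$. For $d>h$ we have $r(d)^a\le r(h)^a\le\delta/(1-\delta)$, so the first shows that $C$ is $(h,\delta)$-correct. The error bounds of the preceding proof now apply, since it used $\pi\in\Pi_\infty$ only for termination. ∎

## Appendix D: Proof for Sect. 7

*Proof of Theorem 7.2.* Whatever answers it receives, merge sort returns a ranking, compares no pair twice, and makes at most $m\lceil\log_2m\rceil$ comparisons. The algorithm thus runs fewer than $m^2$ walks. Each uses fresh duels, so Lemma 3.1, reflected if the drift is negative, applies conditionally on the past. In particular, the algorithm stops a.s. on $\mathcal Q_m^0$.

Let $\mathbf Q\in\mathcal Q_m^h$, and note that $r(h)^a\le\beta$ and $r(h)^b\le\alpha/m^2$.

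If $\mathbf Q$ is WST, an error requires some walk to end against its drift. Until this first happens, all comparisons are right, so each walk started has its adverse barrier at distance $b$. The error probability is at most $m^2r(h)^b\le\alpha$.

If $\mathbf Q$ is not WST, then whatever ranking is found, some walk in step 2 has negative drift. The output WST requires the first such walk to end at $a$. This has probability at most $r(h)^a\le\beta$.

As for the expected cost, each walk in step 1 takes at most $b/(2h)$ duels on average. In step 2, a walk takes at most $a/(2h)$ if its drift is positive, and at most $b/(2h)$ otherwise. A walk with negative drift ends the algorithm with conditional probability at least $1-\beta\ge1/2$, so on average at most two such walks are started. Adding these contributions gives (6). ∎
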